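# Optimal Dynamic Regret for On-Policy Imitation Learning under the Minty Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Laskey, Tanwani and Goldberg proved that online gradient descent has bounded dynamic regret in imitation learning when the losses are smooth and strongly convex and the state distribution reacts weakly to the policy. Later work relaxed the last requirement to $\lambda<1$, where $\lambda=\beta/\alpha$ is the ratio of sensitivity to curvature. We prove bounded regret for every $\lambda$, without smoothness or strong convexity, under the Minty condition, which both earlier requirements imply. Over $N$ iterations on a parameter set of dimension $d$ and diameter $D$, our algorithm incurs regret $O(\beta D^2(1+\min\{\lambda,\sqrt N,\sqrt d\}))$ after the first rollout. For $\lambda,N,d\ge2$ we prove a lower bound for all randomized algorithms that matches this up to an absolute constant.**

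## I. Introduction

On-policy imitation learning methods such as DAGGER [18] train a policy on the states that it visits, so every update changes the next training loss. Such a method is stable if its policies become nearly optimal on their own distributions. Cheng and Boots [8] showed that the stability of DAGGER is governed by $\lambda=\beta/\alpha$, where $\alpha$ is the strong convexity of the loss and $\beta$ is its sensitivity to the policy being rolled out.

Lee, Laskey, Tanwani and Goldberg [15] measured stability by dynamic regret. Their main result, Theorem 5.7, gives $O(1)$ regret for online gradient descent on $\gamma$-smooth losses when $\alpha^2>2\beta\gamma$. Cheng, Lee, Goldberg and Boots [9, 14] weakened this condition to $\alpha>\beta$. Some structure is needed beyond that threshold, since finding a nearly stable point can take exponentially many queries in $d$ even for $\lambda$ slightly above one [1].

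One such structure, discussed in [9], is the *Minty condition*: there is a parameter that no on-policy descent direction points away from. For smooth problems, the best guarantees we know under this condition are as follows. The extragradient analysis [10] leads to $O(\sqrt N)$ regret, and to $O((\beta+\gamma)^2D^2/\alpha)$ for strongly convex losses with interior minimizers. Running the ellipsoid algorithm of Anagnostides, Farina, Sandholm and Zhang [2] to accuracy $1/N$ and then committing gives $\mathrm{poly}(d,\log N)$. For the smaller class of monotone problems, Cai and Zheng [6] obtain $O(\log N)$. None of these bounds stays finite as $N$ and $\lambda$ grow together.

This paper makes three contributions:

1) We bound the regret under the Minty condition by $O(\beta D^2\sqrt d)$, uniformly in $N$ and $\lambda$. The same algorithm attains the dimension-free rates $1+\lambda$ and $\sqrt N$, with no smoothness or gradient bound.
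2) We show that $\min\{\lambda,\sqrt N,\sqrt d\}$ is the minimax rate, with no logarithmic gap.
3) We give a variant with a cheap matrix update and a variant that uses one gradient per rollout.

Our algorithm converts rollouts into cutting planes. Obtaining a strict cut from an approximate proximal or extragradient step is an idea of [20, 2]. The resulting geometric problem is related to low-regret cutting planes [13] and to nested convex body chasing, where the Gaussian-weighted centroids of Bubeck et al. [5] have cost $O(\sqrt{d\log d})$. To reach $\sqrt d$ we keep one potential for each scale, as is done in contextual search [16], and use exponential tilts, as in the entropic barrier [4]. The new step is to tilt the measures at all scales so that they share one centroid.

## II. Preliminaries

Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^d$ of Euclidean diameter $D>0$. Let $J(\tau,\pi)$ be the loss of $\pi$ against the expert along a trajectory $\tau$, and put

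$$f_z(\theta):=\mathbb E_{p(\tau;\pi_z)}J(\tau,\pi_\theta).$$

Here $z$ generates the distribution and $\theta$ is evaluated on it. At iteration $n$ the learner rolls out $\theta_n\in\Theta$ and observes the function $f_{\theta_n}$. This is the infinite sample setting of [15].

Subgradients are taken relative to $\Theta$:

$$\partial f_z(\theta):=\{v: f_z(u)\ge f_z(\theta)+\langle v,u-\theta\rangle\text{ for all }u\in\Theta\}.$$

For differentiable losses, $F(z):=\nabla f_z(z)$ is the on-policy gradient, taken in the evaluation parameter. We write $t_+=\max\{t,0\}$. Expressions containing $1/\alpha$, including $\lambda$, equal $+\infty$ when $\alpha=0$.

## III. Algorithms

The algorithm takes $\beta$ and $D$ as inputs. It maintains a center $x_j\in\mathbb R^d$, performs two rollouts to obtain a cut, and passes the cut to a rule that moves the center.

### A. From Rollouts to Cuts

Given a center $x$ and a policy $z$ that has been rolled out, define

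$$U(z,x):=\arg\min_{\theta\in\Theta}\ f_z(\theta)+\beta\big(\|\theta-x\|+\|z-x\|\big)^2.$$

Let $p=U(z,x)$, $a=\|x-z\|$ and $b=\|x-p\|$. After rolling out $p$, the learner selects $v\in\partial f_p(p)$ with

$$\|v\|\le3\beta(a+b),\qquad\langle v,x-p\rangle\ge\beta(a+b)b.\tag{1}$$

Lemma 5.7 shows that such a $v$ exists.

The learner first rolls out any $\theta_1\in\Theta$ and sets $x_1=q_0=\theta_1$. Stage $j\ge1$ has three steps.

1. Roll out $p_j=U(q_{j-1},x_j)$ and then $q_j=U(p_j,x_j)$.
2. Set $\delta_j=\frac13\max\{\|x_j-p_j\|,\|x_j-q_j\|\}$. If $\delta_j=0$, repeat $q_j$ forever.
3. Otherwise let $g_j=v/\|v\|$, where $v$ is the vector selected at whichever of $p_j,q_j$ is farther from $x_j$. Compute $x_{j+1}$ from the cut $(g_j,\delta_j)$ by one of the following rules.

### B. The Common-Centroid Rule

For $k\ge0$ let $\varepsilon_k=2^{-k}D/\sqrt d$, and let $\Gamma=\mathcal N(x_1,\varepsilon_0^2I)$. Each scale $k$ carries a convex penalty $V_k$, initially zero. Define

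$$\Lambda_k(y):=\log\int e^{\langle y,u\rangle-V_k(u)}\,d\Gamma(u),$$

$$\Phi:=\min\Big\{\sum_{k\ge0}\varepsilon_k\Lambda_k(y_k):\ \sum_{k\ge0}\varepsilon_ky_k=0\Big\},\tag{2}$$

where the minimum is over eventually constant sequences in $\mathbb R^d$. At a minimizer, $\nabla\Lambda_k(y_k)$ does not depend on $k$ (Lemma 5.9). This common value is the center $x$.

On receiving a cut $(g,\delta)$, the rule finds the least $k$ with $\varepsilon_k\le\delta$ and updates only that scale:

$$V_k(u)\leftarrow V_k(u)+\frac{\delta}{\varepsilon_k^2}\big(\langle g,u-x\rangle+\delta\big)_+.\tag{3}$$

### C. The Dilation Rule

A cheaper rule is a gradient step with space dilation in the style of Shor [19]. Start from $P=I$. Given $(g,\delta)$, put $s=(g^\top Pg)^{1/2}$ and $\omega=\delta/(Ds)$, and update

$$P'=P-\frac{\omega}{1+\omega}\frac{Pgg^\top P}{s^2},\qquad x'=x-\frac{D\omega}{s}P'g.$$

This update takes $O(d^2)$ arithmetic operations.

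## IV. Dynamic Regret

The excess loss of a policy on its own distribution is $r(z):=f_z(z)-\min_\Theta f_z$, and the dynamic regret is

$$R_D(\theta_1,\dots,\theta_N):=\sum_{n=1}^Nr(\theta_n).$$

Every rollout is charged, including both rollouts of each stage. A bound independent of $N$ therefore forces $r(\theta_n)\to0$ along the whole sequence, which is stability in the sense of [15].

The term $r(\theta_1)$ is incurred before any feedback arrives, so we display it separately. It is at most $GD$ when gradients are bounded by $G$.

## V. Guarantees

We use three assumptions.

*Assumption 5.1 (Convexity):* Each $f_z$ is continuous and $\alpha$-strongly convex on $\Theta$, where $\alpha\ge0$.

*Assumption 5.2 (Dynamics Regularity):* There is $\beta>0$ such that $f_z-f_{z'}$ is $\beta\|z-z'\|$-Lipschitz on $\Theta$ for all $z,z'\in\Theta$.

*Assumption 5.3 (Minty Condition):* There is $\theta^\circ\in\Theta$, unknown to the learner, such that $\langle v,z-\theta^\circ\rangle\ge0$ for all $z\in\Theta$ and $v\in\partial f_z(z)$.

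For differentiable losses, Assumption 5.2 follows from the condition $\|\nabla f_z(\theta)-\nabla f_{z'}(\theta)\|\le\beta\|z-z'\|$ of [8, 15], and Assumption 5.3 reads $\langle F(z),z-\theta^\circ\rangle\ge0$.

*Lemma 5.4:* Under Assumptions 5.1 and 5.2, let $w\in\partial f_z(\theta)$. Then:

(i) for every $z'\in\Theta$ there is $v\in\partial f_{z'}(\theta)$ with $\|v-w\|\le\beta\|z-z'\|$;

(ii) $f_z(\theta)-\min_\Theta f_z\le\psi(\|w\|)$, where $\psi(t):=\min\{Dt,t^2/(2\alpha)\}$.

*Proof:* By Assumption 5.2, $\theta$ minimizes $u\mapsto f_{z'}(u)-\langle w,u\rangle+\beta\|z-z'\|\|u-\theta\|$ over $\Theta$. The subdifferential sum rule gives (i). For (ii), maximize over $u$ in $f_z(\theta)-f_z(u)\le\|w\|\|u-\theta\|-\frac\alpha2\|u-\theta\|^2$. ∎

*Proposition 5.5:* Under Assumptions 5.1 and 5.2, the Minty condition holds if (a) $\lambda\le1$, or (b) some $\theta^\circ\in\Theta$ satisfies $f_z(\theta^\circ)\le f_z(z)$ for all $z$.

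*Proof:* In case (a), $\alpha>0$. Lemma 5.4(i) and strong convexity make $z\mapsto\arg\min f_z$ a $\lambda$-Lipschitz map, so it has a fixed point $\theta^\circ$ by Brouwer's theorem. Since $0\in\partial f_{\theta^\circ}(\theta^\circ)$, there is $w\in\partial f_z(\theta^\circ)$ with $\|w\|\le\beta\|z-\theta^\circ\|$. For $v\in\partial f_z(z)$,

$$\langle v,z-\theta^\circ\rangle\ge\alpha\|z-\theta^\circ\|^2+\langle w,z-\theta^\circ\rangle\ge0.$$

In case (b), $\langle v,z-\theta^\circ\rangle\ge f_z(z)-f_z(\theta^\circ)\ge0$. ∎

Case (a) contains the stability conditions of [15] and [9, 14]. Case (b) holds at any $\lambda$ if, for example, the policy class contains an expert with zero loss.

Online gradient descent does not suffice under these assumptions. On the unit disc, take $f_z(\theta)=\langle Qz,\theta-z\rangle+\frac\alpha2\|\theta-z\|^2$, where $Q$ is a quarter turn. The Minty condition holds with $\theta^\circ=0$. Projected gradient descent started on the boundary stays there for any stepsizes, and $r$ is a positive constant on the boundary.

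### A. Upper Bound

*Theorem 5.6:* Under Assumptions 5.1–5.3, the algorithm with the common-centroid rule satisfies, for every $N$,

$$R_D\le r(\theta_1)+C\beta D^2\Big(1+\min\{\lambda,\sqrt N,\sqrt d\}\Big),$$

where $C$ is an absolute constant. With the dilation rule, the same bound holds with $d$ in place of $\sqrt d$.

The proof rests on five lemmas. The first two bound the regret of a stage by the depth $\delta_j$ of its cut. The others bound the total depth.

*Lemma 5.7:* Let $p=U(z,x)$, $a=\|x-z\|$ and $b=\|x-p\|$. There are $w\in\partial f_z(p)$ with $\|w\|\le2\beta(a+b)$ and $v\in\partial f_p(p)$ satisfying (1). Moreover, every cut produced by the algorithm satisfies

$$\langle g_j,x_j-\theta^\circ\rangle\ge\delta_j.\tag{4}$$

*Proof:* Optimality of $p$ gives $w=2\beta(x-p)+2\beta a\,e\in\partial f_z(p)$ for some $e$ with $\|e\|\le1$ and $\langle e,x-p\rangle=b$. Hence $\|w\|\le2\beta(a+b)$ and $\langle w,x-p\rangle=2\beta(a+b)b$. Since $\|p-z\|\le a+b$, Lemma 5.4(i) gives $v\in\partial f_p(p)$ within distance $\beta(a+b)$ of $w$. This $v$ satisfies (1).

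If $b>0$, any $v\in\partial f_p(p)$ satisfying (1) is nonzero. The Minty condition then gives

$$\langle v,x-\theta^\circ\rangle\ge\langle v,x-p\rangle\ge\|v\|\,b/3.$$

Applying this at the farther of $p_j,q_j$ proves (4). ∎

*Lemma 5.8:* With $a_j=\|x_j-q_{j-1}\|$,

$$r(p_j)+r(q_j)\le18\beta\delta_j(3\delta_j+a_j)+\min\{30\beta D\delta_j,\ 234\beta\lambda\delta_j^2\}.$$

*Proof:* Drop the index $j$. Both $\|x-p\|$ and $\|x-q\|$ are at most $3\delta$. Lemma 5.7, applied to $q=U(p,x)$, gives an element of $\partial f_p(q)$ of norm at most $12\beta\delta$ and an element of $\partial f_q(q)$ of norm at most $18\beta\delta$. By Lemma 5.4(ii),

$$f_p(q)-\min_\Theta f_p\le\psi(12\beta\delta),\qquad r(q)\le\psi(18\beta\delta).$$

The vector $v$ selected at $p$ gives

$$f_p(p)-f_p(q)\le\|v\|\|p-q\|\le3\beta(a+3\delta)\cdot6\delta.$$

Add the three inequalities. ∎

For the common-centroid rule we use two standard facts.

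- **Grünbaum's inequality** [17]: under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.
- **The Brascamp–Lieb inequality** [3]: a density proportional to $\exp(-\|u\|^2/(2\varepsilon^2)-V(u))$, with $V$ convex, has covariance at most $\varepsilon^2I$.

The gradient and Hessian of $\Lambda_k$ at $y$ are the mean and covariance of the log-concave probability measure proportional to $e^{\langle y,u\rangle-V_k(u)}d\Gamma(u)$. The second fact therefore gives

$$\Lambda_k(y+h)\le\Lambda_k(y)+\langle h,\nabla\Lambda_k(y)\rangle+\tfrac12\varepsilon_0^2\|h\|^2.\tag{5}$$

*Lemma 5.9:* After finitely many cuts, the minimum in (2) is attained, and $\nabla\Lambda_k(y_k)$ at the minimizer is independent of $k$. Initially this common value is $x_1$, and $\Phi=0$.

*Proof:* Choose $K$ larger than every scale updated so far. The functions $\Lambda_k$ with $k\ge K$ coincide. By Jensen's inequality, we may replace all $y_k$ with $k\ge K$ by their weighted average. What remains is a problem in $y_0,\dots,y_K$ with weights $\varepsilon_0,\dots,\varepsilon_{K-1},2\varepsilon_K$.

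Each $\Lambda_k$ is smooth and strictly convex. It tends to infinity with $\|y\|$, because $e^{-V_k}d\Gamma$ has a positive density everywhere. So a minimizer exists, and the Lagrange condition says that all the gradients equal one multiplier. Initially all the $\Lambda_k$ coincide, so the minimizer is $y_k=0$. ∎

The next lemma is the main step.

*Lemma 5.10:* For any sequence of cuts satisfying (4), the common-centroid rule has

$$\sum_j\delta_j\le224D\sqrt d,\qquad\sum_j\delta_j^2\le224D^2,\qquad\sum_j\|x_{j+1}-x_j\|^2\le14D^2.$$

*Proof:* Translate and rescale so that $x_1=0$ and $D=1$. Then $\|\theta^\circ\|\le1$ and $\varepsilon_0=1/\sqrt d$. Let $\Phi_j$ be the value of (2) before cut $j$. Let $k_j$ be the scale that this cut updates, and put

$$c_j:=\delta_j^2/\varepsilon_{k_j}\ \ge\ \max\{\delta_j,\sqrt d\,\delta_j^2\}.$$

*Step 1: each cut lowers the potential.* Let $(y_i)$ be the minimizer before cut $j$, and write $k=k_j$ and $t=\delta_j/\varepsilon_k\ge1$. Draw $u$ from the tilted measure at scale $k$. Its mean is $x_j$, so $\xi=\langle g_j,u-x_j\rangle$ has mean zero. The old minimizer is still feasible after the update, and hence

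$$\Phi_{j+1}\le\Phi_j+\varepsilon_k\log\mathbb E\exp\Big(-\frac{\delta_j}{\varepsilon_k^2}(\xi+\delta_j)_+\Big).$$

If $k=0$, drop the positive part and apply (5) with $h=-\delta_jg_j/\varepsilon_0^2$. The logarithm is at most $-t^2+t^2/2=-t^2/2$.

If $k\ge1$, then $t<2$. The integrand is at most $1$ everywhere and at most $e^{-1}$ on $\{\xi\ge0\}$. By Grünbaum's inequality, the expectation is at most

$$1-e^{-1}(1-e^{-1})<e^{-1/4}\le e^{-t^2/16}.$$

Since $c_j=\varepsilon_kt^2$, both cases give

$$\Phi_{j+1}\le\Phi_j-c_j/16.\tag{6}$$

*Step 2: a lower bound on the potential.* Consider the state after $M$ cuts, and let $W=\sum_{j\le M}c_j$. Put $\nu_k=\mathcal N(\theta^\circ,(\varepsilon_k/16)^2I)$. For every $y$, Jensen's inequality gives

$$\Lambda_k(y)\ge\langle y,\theta^\circ\rangle-\mathbb E_{\nu_k}V_k-\mathrm{KL}(\nu_k\|\Gamma).\tag{7}$$

The formula for the divergence between Gaussians gives

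$$\mathrm{KL}(\nu_k\|\Gamma)=d(k+4)\log2+\frac d2\big(4^{-(k+4)}-1+\|\theta^\circ\|^2\big)\le d(k+4)\log2+\frac d{512}.$$

As $\sum_k2^{-k}(k+4)=10$, we get $\sum_k\varepsilon_k\mathrm{KL}(\nu_k\|\Gamma)\le7\sqrt d$.

By (4), the penalty added by cut $j$ at scale $k=k_j$ is at most $\delta_j\varepsilon_k^{-2}\langle g_j,u-\theta^\circ\rangle_+$. Its mean under $\nu_k$ is thus at most $\delta_j/(16\sqrt{2\pi}\,\varepsilon_k)\le\delta_j/(32\varepsilon_k)$. Consequently

$$\sum_k\varepsilon_k\mathbb E_{\nu_k}V_k\le\frac1{32}\sum_{j\le M}\delta_j\le\frac W{32}.$$

Now sum (7) with weights $\varepsilon_k$ at the current minimizer. The linear terms cancel because $\sum_k\varepsilon_ky_k=0$. Together with (6), this gives

$$-7\sqrt d-W/32\le\Phi_{M+1}\le-W/16.$$

Therefore $W\le224\sqrt d$, which proves the first two claims. It also follows that $\Phi_{M+1}\ge-14\sqrt d$.

*Step 3: movement of the center.* Let primes denote quantities after one cut. For any $h$, use convexity of $\Lambda_k'$, then $\Lambda_k'\le\Lambda_k$, and then (5):

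$$\begin{aligned}\Lambda_k'(y_k')&\le\Lambda_k'(y_k+h)-\langle y_k+h-y_k',x'\rangle\\&\le\Lambda_k(y_k)-\langle y_k-y_k',x'\rangle+\langle h,x-x'\rangle+\tfrac12\varepsilon_0^2\|h\|^2.\end{aligned}$$

Take $h=(x'-x)/\varepsilon_0^2$ and sum with the weights $\varepsilon_k$, whose total is $2\varepsilon_0$. The terms in $y_k-y_k'$ cancel, leaving $\Phi'\le\Phi-\sqrt d\,\|x'-x\|^2$. Telescoping and using $\Phi_{M+1}\ge-14\sqrt d$ proves the last claim. ∎

The dilation rule is analyzed with a trace potential of the kind used for adaptive gradient methods [12].

*Lemma 5.11:* For any sequence of cuts satisfying (4), the dilation rule has

$$\sum_j\delta_j\le4Dd,\qquad\sum_j\delta_j^2\le2D^2,\qquad\sum_j\|x_{j+1}-x_j\|^2\le2D^2.$$

*Proof:* Rescale so that $D=1$. The Sherman–Morrison formula gives $P'^{-1}=P^{-1}+\omega gg^\top/s^2$, so $0\prec P\preceq I$ throughout. Also $P'g=Pg/(1+\omega)$.

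Let $E=(x-\theta^\circ)^\top P^{-1}(x-\theta^\circ)$, which is initially at most one. If $E\le1$, then (4) and Cauchy–Schwarz place $t=\langle g,x-\theta^\circ\rangle/s$ in $[\omega,1]$. Expanding the update,

$$E'-E=\omega(t^2-2t)+\frac{\omega^2}{1+\omega}\le\omega^2\Big(\omega-2+\frac1{1+\omega}\Big)\le-\frac{\omega^2}2.$$

By induction, $E\le1$ and $\omega\le1$ always, and $\sum_j\omega_j^2\le2$. The last two claims follow from $\delta=\omega s\le\omega$ and $\|x'-x\|\le\omega\|Pg\|/s\le\omega$.

The map $P\mapsto\operatorname{tr}P^{1/2}$ is concave, and $g^\top P^{3/2}g\ge s^3$ by Jensen's inequality. Hence

$$\operatorname{tr}P'^{1/2}\le\operatorname{tr}P^{1/2}-\frac{\omega\,g^\top P^{3/2}g}{2(1+\omega)s^2}\le\operatorname{tr}P^{1/2}-\frac\delta4.$$

The trace starts at $d$, which proves the first claim. ∎

*Proof of Theorem 5.6:* Iterations $2,\dots,N$ lie in the first $\lfloor N/2\rfloor$ stages. If some $\delta_j=0$, Lemma 5.8 shows that no regret is incurred from that stage on. So we need only sum over stages that produce cuts.

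We have $a_1=0$, and $a_j\le\|x_j-x_{j-1}\|+3\delta_{j-1}$ for $j\ge2$. By Lemma 5.10, the sequences $(\delta_j)$ and $(3\delta_j+a_j)$ have $\ell_2$ norms at most $15D$ and $94D$. Summing Lemma 5.8 and applying Cauchy–Schwarz,

$$\sum_{n=2}^Nr(\theta_n)\le\beta D^2\Big(18\cdot15\cdot94+\min\big\{234\cdot224\,\lambda,\ 30\cdot15\sqrt N,\ 30\cdot224\sqrt d\big\}\Big).$$

Thus $C=6\cdot10^4$ suffices. For the dilation rule, Lemma 5.11 bounds the two norms by $\sqrt2D$ and $7\sqrt2D$. The same computation then gives $\beta D^2(252+\min\{468\lambda,30\sqrt N,120d\})$. ∎

### B. Gradient Feedback

The result also applies when the learner has only the feedback used by online gradient descent.

*Corollary 5.12:* Suppose Assumptions 5.1 and 5.3 hold, the losses are differentiable, and $F$ is $L$-Lipschitz. Put $B=L+\alpha>0$. A learner that knows $L$ and $\alpha$ and observes only $F(\theta_n)$ can guarantee

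$$R_D\le r(\theta_1)+CBD^2\Big(1+\min\{B/\alpha,\sqrt N,\sqrt d\}\Big).$$

*Proof:* Run the algorithm on $\tilde f_z(\theta)=\langle F(z),\theta-z\rangle+\frac\alpha2\|\theta-z\|^2$. These losses satisfy Assumption 5.2 with constant $B$ and have the same on-policy gradient, so Theorem 5.6 applies to them. Since $\tilde f_z(z)=0$ and $\tilde f_z(\theta)\le f_z(\theta)-f_z(z)$, their excess loss at $z$ is at least $r(z)$. ∎

These bounds can be compared with Theorem 5.7 of [15] under its own hypotheses, where $L\le\beta+\gamma$ and $\beta D\le\alpha D\le2G$. The bound proved there is $GD/(1-\rho-\eta\beta\gamma/\alpha)$, with $\rho^2=1-\alpha\eta+\gamma^2\eta^2\ge1-\alpha^2/(4\gamma^2)$. It is therefore at least $4(\gamma/\alpha)^2GD$, and it diverges as $2\beta\gamma\uparrow\alpha^2$. Throughout the larger range $\beta\le\alpha$, Corollary 5.12 gives $O((\gamma/\alpha)^2GD)$ and Theorem 5.6 gives $O(GD)$.

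### C. Lower Bound

*Theorem 5.13:* Let $N,d\ge2$ and $\lambda\in[2,\infty]$, and let $\Theta\subset\mathbb R^d$ be a ball of diameter $D$. For every randomized learner that observes entire losses, there is an imitation learning problem with quadratic losses satisfying Assumptions 5.1–5.3 on which

$$\mathbb E\sum_{n=2}^Nr(\theta_n)\ge c\,\beta D^2\min\{\lambda,\sqrt N,\sqrt d\},$$

where $c>0$ is an absolute constant.

The construction hides a sign vector and reveals it only up to the learner's first wrong guess. It combines the chain constructions of first-order lower bounds [7] with the LeadingOnes problem of black-box search [11].

Center $\Theta$ at the origin. If $\alpha=0$, replace it by $\beta/N$, which leaves the claimed bound unchanged. Put $m=\lfloor\min\{\lambda^2,N,d\}\rfloor\ge2$ and $h=D/(4\sqrt m)$. For $\sigma\in\{\pm1\}^m$, $z\in\Theta$ and $i\le m$, define

$$e_i=\min\{1,(1-\sigma_iz_i/h)_+\},\qquad S_i=\sum_{l\le i}e_l^2,\qquad\phi_i=e_i(1-S_{i-1})_+,$$

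with $S_0=0$. Let $F_i(z)=-\beta h\sigma_i\phi_i/8$ for $i\le m$, and let $F_i(z)=0$ for $i>m$. The losses are

$$f_z(\theta)=\frac\alpha2\big\|\theta-z+F(z)/\alpha\big\|^2.$$

They arise from a task with two controls. The policy $\pi_\theta$ always outputs $\theta$, and the first control becomes the next state $s$. The expert's control there is $s-F(s)/\alpha$, and only the second control incurs a loss, which is $\alpha/2$ times the squared error.

Call an index $i\le m$ *wrong* for $z$ if $\sigma_iz_i\le0$.

*Lemma 5.14:* These losses satisfy Assumptions 5.1–5.3. If $i$ is wrong for $z$, then $f_z$ is determined by $z$ and $\sigma_1,\dots,\sigma_i$, and $r(z)\ge2^{-17}\beta D^2/\sqrt m$.

*Proof:* Strong convexity is immediate. For regularity, move $e$ along a segment in $[0,1]^m$. Almost everywhere on it,

$$|\dot\phi_i|\le|\dot e_i|+2e_i\|\dot e\|\,\mathbf 1\{S_{i-1}<1\},$$

because $|\dot S_{i-1}|\le2\sqrt{S_{i-1}}\|\dot e\|$. The sum of $e_i^2$ over indices with $S_{i-1}<1$ is at most $2$. Hence $\|\dot\phi\|\le(1+2\sqrt2)\|\dot e\|\le4\|\dot e\|$. The map $z\mapsto e$ is $1/h$-Lipschitz, so $F$ is $\beta/2$-Lipschitz. Since $\nabla f_z(\theta)=\alpha(\theta-z)+F(z)$ and $\alpha\le\beta/2$, Assumption 5.2 holds.

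Take $\theta^\circ=(h\sigma,0)$, which has norm $D/4$. For $i\le m$, the product $F_i(z)(z_i-\theta_i^\circ)=\beta h\phi_i(h-\sigma_iz_i)/8$ is nonnegative, because $\phi_i>0$ forces $\sigma_iz_i<h$. This proves the Minty condition.

If $i$ is wrong, then $e_i=1$ and $\phi_l=0$ for all $l>i$. So $f_z$ does not depend on the later signs. Also $S_m\ge1$, and comparing a left Riemann sum with its integral gives

$$\|\phi\|^2=\sum_l(S_l-S_{l-1})(1-S_{l-1})_+^2\ge\int_0^1(1-t)^2dt=\tfrac13.$$

Thus $\|F(z)\|\ge\beta D/(64\sqrt m)$.

The point $u=\theta^\circ-\frac D4F(z)/\|F(z)\|$ lies in $\Theta$ and satisfies $\langle F(z),z-u\rangle\ge\frac D4\|F(z)\|$. Since $\alpha\le\beta/\sqrt m$, for $t\in[0,1]$ we have

$$r(z)\ge f_z(z)-f_z(z+t(u-z))\ge\frac{\beta D^2}{\sqrt m}\Big(\frac t{256}-\frac{t^2}2\Big).$$

Choose $t=1/256$. ∎

*Proof of Theorem 5.13:* Fix the learner's random seed. Draw an infinite sequence of independent uniform signs, and use the first $m$ as $\sigma$. Say that $z$ *guesses* $-1$ at index $i$ if $i\le m$ and $z_i<0$, and guesses $+1$ otherwise. Set $I_0=0$, and let $I_n$ be the first index after $I_{n-1}$ at which the guess of $\theta_n$ differs from the true sign.

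If $I_n\le m$, that index is wrong for $\theta_n$, and Lemma 5.14 shows that the feedback is determined by $\theta_n$ and the first $I_n$ signs. The feedback is also determined by these if $I_n>m$. By induction, each $I_n$ is a stopping time for the sign sequence, and $\theta_{n+1}$ depends only on the signs up to $I_n$. The increments $I_n-I_{n-1}$ are therefore geometric with mean $2$.

Suppose $m\ge8$. Markov's inequality gives $I_{\lfloor m/4\rfloor}\le m$ with probability at least $1/2$. On that event, at least $\lfloor m/4\rfloor-1\ge m/12$ of the iterations $2,\dots,N$ have a wrong index. If instead $2\le m\le7$, then $I_2=2$ with probability $1/4$, and on that event iteration $2$ has a wrong index.

In both cases the expected number of such iterations is at least $m/28$. By Lemma 5.14, the expected regret over iterations $2,\dots,N$ is at least $2^{-17}\beta D^2\sqrt m/28$. Averaging over the seed, some fixed $\sigma$ attains this bound. Finally, $m\ge\frac12\min\{\lambda^2,N,d\}$. ∎

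## VI. Discussion and Future Work

For $\lambda,N,d\ge2$, Theorems 5.6 and 5.13 show that the minimax dynamic regret after the first rollout, over problems satisfying the Minty condition, is

$$\Theta\big(\beta D^2\min\{\lambda,\sqrt N,\sqrt d\}\big).$$

In this class, stability is attainable at every value of $\lambda$. Its worst-case cost grows linearly in $\lambda$ until $\lambda$ reaches $\min\{\sqrt N,\sqrt d\}$. Beyond that point, strong convexity brings no further benefit.

The results have three limitations. First, the optimal rate concerns regret alone. The common-centroid rule uses exact log-concave integrals and we claim no running time for it, while the $O(d^2)$ dilation rule has $d$ in place of $\sqrt d$. Second, the gradient-only bound is matched by our lower bound only when $L=O(\beta)$. Third, as in [15], the feedback is exact. Sampling error can produce cuts that exclude $\theta^\circ$, and it remains open whether the soft penalties in (3) can absorb such errors at the optimal rate.
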